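\documentclass[reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\Zb}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title[Last-Iterate Rates for Stochastic Heavy Ball]{A Short Proof of the Last-Iterate Convergence Rates for Stochastic Heavy Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of Hudiani's almost sure and high probability convergence rates for stochastic heavy ball (SHB) with constant momentum, $\gamma$-H\"older gradients and step size $\Theta(t^{-p})$. One deterministic estimate shows that SHB satisfies the same descent inequalities as stochastic gradient descent. The almost sure rate then takes one application of Doob's convergence theorem, and the high probability rate takes one application of the Azuma--Hoeffding inequality. The conclusions are also stronger. With $r_*=\min(1-p,(1+\gamma)p-1)$, the last iterate for convex losses has error $o(t^{-r_*+\epsilon})$ almost surely, so momentum causes no slowdown. If the loss is bounded at a minimizer, the error is $O(t^{-r_*}\log^2(e/\delta))$ with probability at least $1-\delta$, for every $\gamma\in(0,1]$.
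\end{abstract}

\keywords{stochastic heavy ball, last iterate, H\"older gradient, almost sure rate, high probability rate}

\maketitle

\section{Introduction}

We consider the minimization of $F(w)=\E[\ell(Z,w)]$ over $\R^d$ by the Stochastic Heavy Ball (SHB) scheme
\begin{equation}
    w_{t+1}=w_t-\alpha_t\,g_t+\beta(w_t-w_{t-1}),\qquad g_t=\nabla\ell(Z_t,w_t),\qquad t\ge1.
    \label{eq:shb}
\end{equation}
Here $Z_1,Z_2,\dots$ are independent copies of $Z$. The starting point $w_1=w_0$, the step sizes $\alpha_t$ and the momentum $\beta\in[0,1)$ are deterministic. Stochastic Gradient Descent (SGD) is the case $\beta=0$. When $\nabla\ell(z,\cdot)$ is $\gamma$-H\"older and $\alpha_t=\Theta(t^{-p})$, the last-iterate rates discussed below are expressed through the exponent
\begin{equation*}
    r_*:=\min\big(1-p,\ (1+\gamma)p-1\big).
\end{equation*}

For SGD with convex losses, Lei, Shi and Guo \cite{lei2018} obtained the rate $O(t^{-r_*}\log^2(t/\delta))$ with probability $1-\delta$, and the rate $o(t^{-r_*+\epsilon})$ almost surely. They bound in turn the distance to a minimizer, a weighted sum of the errors, and the last error, each by its own martingale estimate. For $\gamma=1$, Liu and Yuan \cite{liuyuan2022,liuyuan2024} derived almost sure rates for SGD and SHB from the Robbins--Siegmund theorem, with exponent arbitrarily close to $1/3$ in the convex case. Ou, Paudice and Wang \cite{ou2026} recently showed that $1/3$ is the best almost sure exponent for SGD with a general oracle under a second moment condition. Exponents near $1/2$ are known in other settings, such as momentum tending to one \cite{sebbouh2021} or SGD with uniformly sub-Gaussian noise \cite{liuzhou2024}.

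Constant momentum with H\"older gradients was treated by Hudiani \cite{hudiani2025}, whose paper has two main theorems. The first \cite[theorem 2.7]{hudiani2025} gives almost sure rates, where the last-iterate exponent drops to $\frac{2\gamma}{1+\gamma}r_*$ when $\beta>0$. The second \cite[theorem 2.9]{hudiani2025} extends the high probability rate of \cite{lei2018} to SHB when $\gamma=1$. Its proof passes through ten intermediate results and five applications of concentration inequalities. We know of no other proof of either theorem in this generality.

\subsection{Contribution}

We prove both theorems in a stronger form (see table \ref{tab:rates}). The proofs are short for two reasons.

First, momentum is dealt with once, before any expectation is taken. Proposition \ref{p:descent} gives the SGD descent inequality along SHB for \emph{every} non-negative smooth function. Applied to the error and to the squared distance, it replaces the coupled estimates on the velocity in \cite{liuyuan2022,hudiani2025}.

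Second, the high probability bound is obtained in a single stage. We add the distance and the error, with a weight that depends on the confidence level, and stop the sum when it becomes large. No preliminary bound on the distance, Bernstein inequality or union bound over time is needed. This shortens the argument of \cite{lei2018} even for SGD.

\begin{table}[ht]
    \centering
    \renewcommand{\arraystretch}{1.4}
    \begin{tabular}{|l|l|l|}
        \hline
        Algorithm & Almost sure rate & Rate with probability $1-\delta$\\
        \hline\hline
        SGD \cite{lei2018} & $o(t^{-r_*+\epsilon})$ & $O(t^{-r_*}\log^2(t/\delta))$\\
        \hline
        SHB \cite{liuyuan2022} & $O(t^{-1/3+\epsilon})$, for $\gamma=1$, $p=\frac23+\epsilon$ & \\
        \hline
        SHB \cite{hudiani2025} & $o(t^{-\frac{2\gamma}{1+\gamma}r_*+\epsilon})$, stopped iterates & $O(t^{-r_*}\log^2(t/\delta))$, for $\gamma=1$\\
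        \hline
        SHB, this paper & $o(t^{-r_*+\epsilon})$ & $O(t^{-r_*}\log^2(e/\delta))$\\
        \hline
    \end{tabular}
    \medskip
    \caption{Last-iterate rates for convex losses and constant momentum.}
    \label{tab:rates}
\end{table}

\subsection{Acknowledgment of Sources}

Several ingredients are borrowed. The auxiliary sequence $z_t$ appears in \cite{ghadimi2015,yang2016}. Liu and Yuan add the squared velocity to $F(z_t)$, and section \ref{s:as} follows the outline of their argument for SGD, including the weight $t^r$; see also \cite{hudiani2025,ou2026}. The use of Gronwall and Doob in place of Robbins--Siegmund is as in \cite{hudiani2025}. Potentials of the form ``distance plus weighted error'' are standard \cite{taylor2019}. So are the splitting of a stochastic gradient at the minimizer \cite{bach2011}, the self-bounding inequality \eqref{eq:self} \cite{srebro2010,ying2017}, and the stopping of a martingale to bound its increments.

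\section{Mathematical Model and Main Results}

\subsection{Notation and Assumptions}

Table \ref{tab:notation} collects the notation. A \emph{constant} is a positive deterministic number that depends only on $\beta$, $\|w_0-w_*\|$ and the quantities $\gamma,L,F_*,p,c_1,c_2,M$ in the assumptions in force. The constants $c$ and $C$ may change from line to line.

\begin{table}[ht]
    \centering
    \renewcommand{\arraystretch}{1.2}
    \begin{tabular}{|c||l|}
        \hline
        Symbol & Meaning\\
        \hline\hline
        $a\lesssim b$ & $a\le Cb$ for a constant $C$.\\
        $\Fa_t$, $\E_t$ & $\Fa_t=\sigma(Z_1,\dots,Z_{t-1})$ and $\E_t=\E[\,\cdot\,|\,\Fa_t]$.\\
        $q$ & The exponent $1+\gamma\in(1,2]$.\\
        $\Delta_t$ & The error $F(w_t)-F_*$.\\
        $\eta_t$ & The effective step size $\alpha_t/(1-\beta)$.\\
        $u_t$ & The rescaled velocity $(w_t-w_{t-1})/(1-\beta)$.\\
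        \hline
    \end{tabular}
    \medskip
    \caption{Notation.}
    \label{tab:notation}
\end{table}

A differentiable $f:\R^d\to\R$ is called \emph{$(\gamma,L)$-smooth} if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\gamma$ for all $x,y$. Here $\gamma\in(0,1]$ and $L>0$.

\begin{assumption}
    \label{a:loss}
    The loss $\ell:\Zb\times\R^d\to[0,\infty)$ is measurable, and
    \begin{enumerate}
        \item $\ell(z,\cdot)$ is $(\gamma,L)$-smooth for each $z\in\Zb$;
        \item $\ell(Z,w)$ and $\nabla\ell(Z,w)$ are integrable for each $w\in\R^d$;
        \item $F$ attains its minimum $F_*$ at a point $w_*$.
    \end{enumerate}
\end{assumption}

This is \cite[assumption 2.1]{hudiani2025}, with parameter space $\R^d$ since \eqref{eq:shb} is unconstrained. Every non-negative $(\gamma,L)$-smooth $f$ satisfies, for all $x,h\in\R^d$,
\begin{align}
    |f(x+h)-f(x)-\ip{\nabla f(x)}{h}|&\le (L/q)\,\|h\|^q,\label{eq:taylor}\\
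    f(x+h)&\le 2f(x)+2L\|h\|^q,\label{eq:shift}\\
    \|\nabla f(x)\|^{q/\gamma}&\le (q/\gamma)\,L^{1/\gamma}f(x).\label{eq:self}
\end{align}
Under assumption \ref{a:loss}, $F$ is $(\gamma,L)$-smooth and
\begin{equation}
    \E_t\,g_t=\nabla F(w_t),\qquad \E_t\big[\|g_t\|^q+\|g_t\|^2\big]\lesssim 1+\Delta_t.
    \label{eq:moments}
\end{equation}
These elementary facts are proved in appendix \ref{s:facts}.

\begin{assumption}
    \label{a:step}
    There are $p\in(\frac1{1+\gamma},1)$ and $c_1,c_2>0$ with $c_1t^{-p}\le\alpha_t\le c_2t^{-p}$ for all $t\ge1$.
\end{assumption}

In particular, $\sum\eta_t^q$ and $\sum\eta_t^2$ are finite. The last assumption is used only for the high probability rate.

\begin{assumption}
    \label{a:bounded}
    $M:=\sup_{z\in\Zb}\ell(z,w_*)$ is finite.
\end{assumption}

\subsection{Almost Sure Convergence Rate}

\begin{theorem}
    \label{t:as}
    Let $\beta\in[0,1)$ and let assumptions \ref{a:loss} and \ref{a:step} hold. Then, almost surely:
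    \begin{enumerate}
        \item $\min_{s\le t}\|\nabla F(w_s)\|^2=o(t^{p-1})$.
        \item If $F$ is convex, then
        \begin{enumerate}
            \item $\min_{s\le t}F(w_s)-F_*=o(t^{p-1})$;
            \item $F(w_t)-F_*=o(t^{-r})$ for every $r\in(0,r_*)$.
        \end{enumerate}
    \end{enumerate}
\end{theorem}

\begin{remark}
    This contains \cite[theorem 2.7]{hudiani2025}. The last claim there is $F(w_{\tau\wedge t})-F_*=o(t^{-r_\gamma r_*+\epsilon})$, where $\tau=\inf\{t>0:\Delta_t=0\}$ and $r_\gamma\in\{\frac{2\gamma}{1+\gamma},1\}$. It is trivial on $\{\tau<\infty\}$, and it follows from (2b) on $\{\tau=\infty\}$ because $r_\gamma\le1$. The ABC moment condition assumed there is automatic by \eqref{eq:moments}.

    The statement in \cite{hudiani2025} writes $\alpha_t=O(t^{-p})$. This has to be read as $\Theta(t^{-p})$, as in corollaries 3.4 and 3.7 of that paper. Indeed, for $\ell(z,w)=w^2/2$, $\beta=0$, $w_1=1$ and $\alpha_t=2^{-t}$, the iterates have a non-zero limit.
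\end{remark}

\subsection{Convergence Rate with High Probability}

\begin{theorem}
    \label{t:hp}
    Let $\beta\in[0,1)$, let assumptions \ref{a:loss}, \ref{a:step} and \ref{a:bounded} hold, and let every $\ell(z,\cdot)$ be convex. There is a constant $C$ such that for all $T\ge1$ and $\delta\in(0,1)$,
    \begin{equation*}
        \Prob\Big[F(w_{T+1})-F_*\le C\,T^{-r_*}\log^2\frac e\delta\Big]\ge1-\delta.
    \end{equation*}
\end{theorem}

\begin{remark}
    For $\gamma=1$ we have $-r_*=\max(p-1,1-2p)$, and $\log(e/\delta)\le2\log(T/\delta)$ for $T\ge2$. Hence theorem \ref{t:hp} contains \cite[theorem 2.9]{hudiani2025}. The step sizes need not be monotone or initially small.
\end{remark}

\section{Almost Sure Convergence Rate}

\subsection{A Descent Inequality for Stochastic Heavy Ball}

Set $z_t=w_t+\beta u_t$. From \eqref{eq:shb} and $w_{t+1}=w_t+(1-\beta)u_{t+1}$ we get
\begin{equation}
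    u_{t+1}=\beta u_t-\eta_tg_t,\qquad z_{t+1}=w_t+u_{t+1}.
    \label{eq:uz}
\end{equation}
Thus both $z_t$ and $z_{t+1}$ are close to $w_t$, and we expand around that point. The next result holds for arbitrary vectors $g_t$, so its parameters $\gamma$, $L$ and $q=1+\gamma$ need not be those of the loss.

\begin{proposition}
    \label{p:descent}
    Let $f\ge0$ be $(\gamma,L)$-smooth. Put $K=\frac{1+L+L\beta}{1-\beta}$ and $H_t=f(z_t)+K\|u_t\|^q$. Then
    \begin{enumerate}
        \item $\frac12f(w_t)\le H_t\le2f(w_t)+3K\|u_t\|^q$;
        \item $H_{t+1}\le H_t-\eta_t\ip{\nabla f(w_t)}{g_t}-\|u_t\|^q+(K+L)(1-\beta)^{-\gamma}\,\|\eta_tg_t\|^q$.
    \end{enumerate}
\end{proposition}
\begin{proof}
    Since $\|z_t-w_t\|\le\|u_t\|$ and $K\ge L$, both bounds in claim 1 follow from \eqref{eq:shift}. For claim 2, apply \eqref{eq:taylor} at $x=w_t$ with $h=u_{t+1}$ and with $h=\beta u_t$, and subtract. By \eqref{eq:uz},
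    \begin{equation*}
        f(z_{t+1})\le f(z_t)-\eta_t\ip{\nabla f(w_t)}{g_t}+L\|u_t\|^q+L\|u_{t+1}\|^q.
    \end{equation*}
    Also, $u_{t+1}$ is a convex combination of $u_t$ and $-\eta_tg_t/(1-\beta)$, so
    \begin{equation*}
        \|u_{t+1}\|^q\le\beta\|u_t\|^q+(1-\beta)^{-\gamma}\|\eta_tg_t\|^q.
    \end{equation*}
    Add $K+L$ times the second inequality to the first, and use $L+(K+L)\beta=K-1$.
\end{proof}

Write $Y_t$ for $H_t$ when $f=F-F_*$. Write $D_t$ for $H_t$ when $f=\frac12\|\cdot-w_*\|^2$, which is $(1,1)$-smooth. Both are non-negative and $\Fa_t$-measurable, and for a constant $C_0$,
\begin{gather}
    \Delta_t\le2Y_t,\qquad Y_t\le2\Delta_t+C_0\|u_t\|^q,\qquad\|w_t-w_*\|^2\le4D_t,\label{eq:compare}\\
    Y_{t+1}\le Y_t-\eta_t\ip{\nabla F(w_t)}{g_t}-\|u_t\|^q+C_0\|\eta_tg_t\|^q,\label{eq:Y}\\
    D_{t+1}\le D_t-\eta_t\ip{w_t-w_*}{g_t}+C_0\|\eta_tg_t\|^2.\label{eq:D}
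\end{gather}

\subsection{Proof of Theorem \ref{t:as}}
\label{s:as}

\begin{proof}
    \textbf{Claim 1.} By \eqref{eq:Y}, \eqref{eq:moments} and $\Delta_t\le2Y_t$,
    \begin{equation}
        \E_tY_{t+1}\le Y_t-\eta_t\|\nabla F(w_t)\|^2-\|u_t\|^q+C\eta_t^q(1+Y_t).
        \label{eq:EY}
    \end{equation}
    In particular $1+\E Y_{t+1}\le(1+C\eta_t^q)(1+\E Y_t)$, so $\E Y_t\lesssim1$. Taking expectations in \eqref{eq:EY} and summing now gives
    \begin{equation}
        \sum_t\eta_t\,\E\|\nabla F(w_t)\|^2+\sum_t\E\|u_t\|^q<\infty.
        \label{eq:sums}
    \end{equation}
    Any non-negative sequence $x_t$ with $\sum\eta_tx_t<\infty$ satisfies
    \begin{equation}
        t^{1-p}\min_{s\le t}x_s\lesssim\sum_{t/2\le s\le t}\eta_sx_s\longrightarrow0.
        \label{eq:min}
    \end{equation}
    By \eqref{eq:sums}, this applies almost surely to $x_t=\|\nabla F(w_t)\|^2$.

    \textbf{Claim 2a.} Convexity gives $\ip{w_t-w_*}{\nabla F(w_t)}\ge\Delta_t$. Since $\E\|g_t\|^2\lesssim1+\E Y_t\lesssim1$, inequality \eqref{eq:D} yields $\E D_{t+1}\le\E D_t-\eta_t\E\Delta_t+C\eta_t^2$. Hence $\sum\eta_t\E\Delta_t<\infty$, and \eqref{eq:min} applies almost surely to $x_t=\Delta_t$.

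    \textbf{Claim 2b.} Multiply \eqref{eq:EY} by $(t+1)^r$ and use $(t+1)^r\le t^r+t^{r-1}\le2t^r$ to get
    \begin{equation*}
        \E_t\big[(t+1)^rY_{t+1}\big]\le t^rY_t+h_t,\qquad h_t:=t^{r-1}Y_t+Ct^{r-qp}(1+Y_t).
    \end{equation*}
    We have $\sum\eta_t\E Y_t<\infty$ by \eqref{eq:compare}, \eqref{eq:sums} and the previous step. Since $t^{r-1}\lesssim\eta_t$ and $r-qp<-1$, it follows that $\sum\E h_t<\infty$. So $t^rY_t-\sum_{s<t}h_s$ is a supermartingale bounded below by an integrable random variable. By Doob's theorem it converges almost surely, and then so does $t^rY_t$. The limit of $t^rY_t$ is zero, because $\sum t^{-1}(t^rY_t)\le\sum h_t<\infty$. Finally, $\Delta_t\le2Y_t$.
\end{proof}

\section{Convergence Rate with High Probability for Convex Objective}

In this section the hypotheses of theorem \ref{t:hp} are in force. Define
\begin{equation*}
    g_t^*=\nabla\ell(Z_t,w_*),\qquad X_t=\ip{w_t-w_*}{g_t-g_t^*}.
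\end{equation*}
Then $\E_tg_t^*=\nabla F(w_*)=0$, and $\|g_t^*\|\lesssim1$ by \eqref{eq:self} and assumption \ref{a:bounded}. Convexity of $\ell(Z_t,\cdot)$ and of $F$ gives
\begin{equation}
    X_t\ge0,\qquad\E_tX_t=\ip{w_t-w_*}{\nabla F(w_t)}\ge\Delta_t.
    \label{eq:X}
\end{equation}
Smoothness gives $\|g_t\|\lesssim1+\|w_t-w_*\|$. So by \eqref{eq:compare} there is a constant $C_1$ with
\begin{equation}
    \max\big(\|g_t\|^2,\ \|g_t\|^q,\ X_t\big)\le C_1\max(1,D_t).
    \label{eq:growth}
\end{equation}
Fix a constant integer $t_0\ge\max(2,C_0)$ such that $C_0C_1\sum_{t\ge t_0}\eta_t^2\le\frac14$.

\subsection{One Potential for the Distance and the Error}

The term $-\eta_tX_t$ in \eqref{eq:D} supplies the drift, but its fluctuations grow with the distance. As it is never positive, we may keep a small fraction of it and discard the rest.

\begin{lemma}
    \label{l:step}
    Let $\kappa>0$ and $V_t=D_t+\kappa(t-1)Y_t$. If $t\ge t_0$ and $2\kappa\le\eta_t$, then
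    \begin{equation}
        V_{t+1}-V_t\le\xi_t+C_0\|\eta_tg_t\|^2+C_0\,\kappa t\,\|\eta_tg_t\|^q,
        \label{eq:V}
    \end{equation}
    where $\xi_t$ is the martingale difference
    \begin{equation*}
        \xi_t=-\eta_t\ip{w_t-w_*}{g_t^*}+2\kappa(\E_tX_t-X_t)+\kappa t\,\eta_t\ip{\nabla F(w_t)}{\nabla F(w_t)-g_t}.
    \end{equation*}
\end{lemma}
\begin{proof}
    In view of \eqref{eq:X} and $t\ge C_0$, the inequalities \eqref{eq:D}, \eqref{eq:compare} and \eqref{eq:Y} give respectively
    \begin{align*}
        D_{t+1}-D_t&\le-\eta_t\ip{w_t-w_*}{g_t^*}-2\kappa X_t+C_0\|\eta_tg_t\|^2,\\
        \kappa Y_t&\le2\kappa\,\E_tX_t+\kappa t\,\|u_t\|^q,\\
        \kappa t\,(Y_{t+1}-Y_t)&\le\kappa t\,\eta_t\ip{\nabla F(w_t)}{\nabla F(w_t)-g_t}-\kappa t\,\|u_t\|^q+C_0\,\kappa t\,\|\eta_tg_t\|^q.
    \end{align*}
    Their sum is \eqref{eq:V}.
\end{proof}

\subsection{Proof of Theorem \ref{t:hp}}

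\begin{proof}
    Since $\|g_t\|\lesssim1+\|w_t-w_*\|$, induction in \eqref{eq:shb} bounds $\|w_t-w_*\|$ by a constant for $t\le t_0$. This settles the case $T<t_0$ and shows that $D_{t_0}+t_0Y_{t_0}\lesssim1$.

    \textbf{Choice of the weight.} Let $T\ge t_0$ and $R\ge R_0$, where $R_0\ge1$ is a sufficiently large constant. Put
    \begin{equation*}
        \kappa=\frac{T^{r_*-1}}{R},\qquad a_t=R\kappa\,t\,\eta_t^q,\qquad\sigma=\inf\{t\ge t_0:V_t>R\}.
    \end{equation*}
    The inequalities $r_*\le1-p$ and $r_*\le qp-1$, together with $qp<2$, give
    \begin{equation}
        R\kappa\le T^{-p}\lesssim\eta_t\quad(t\le T),\qquad\sum_{t\le T}a_t\lesssim T^{r_*-1}\,T^{2-qp}\le1.
        \label{eq:weights}
    \end{equation}
    For $R_0$ large, the first bound shows that lemma \ref{l:step} applies whenever $t_0\le t\le T$.

    \textbf{Bounds before time $\sigma$.} Let $t_0\le t\le T$. On the event $\{t<\sigma\}\in\Fa_t$ we have $D_t\le R$ and $\kappa tY_t\le2R$. By \eqref{eq:growth}, each of $\|g_t\|^2$, $\|g_t\|^q$ and $X_t$ is at most $C_1R$ there. Taking conditional expectations, the same holds for $\|\nabla F(w_t)\|^2$ and $\E_tX_t$. Moreover, \eqref{eq:self} for $F-F_*$ gives $\|\nabla F(w_t)\|^{q/\gamma}\lesssim Y_t$, so
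    \begin{equation*}
        \big(\kappa t\,\eta_t\|\nabla F(w_t)\|\big)^q\lesssim\kappa t\,\eta_t^q\,(\kappa tY_t)^\gamma\lesssim a_t.
    \end{equation*}
    Estimating the three terms of $\xi_t$ in order, we find
    \begin{equation}
        |\xi_t|\,\mathbf 1_{\{t<\sigma\}}\lesssim\eta_t\sqrt R+\kappa R+a_t^{1/q}\sqrt R\lesssim\sqrt R\,\big(\eta_t+a_t^{1/q}\big).
        \label{eq:xi}
    \end{equation}
    The right hand side is deterministic. By \eqref{eq:weights} and $2/q\ge1$, the sum of its squares over $t\le T$ is at most $CR$.

    \textbf{Conclusion.} For $t<\sigma$, the last two terms of \eqref{eq:V} total at most $C_0C_1(R\eta_t^2+a_t)$. By the choice of $t_0$, these bounds sum to at most $R/4+C$ over $t_0\le t\le T$. Also $V_{t_0}\lesssim1$, because $\kappa\le1$. So for $R_0$ large, summing \eqref{eq:V} over $t_0\le t<\sigma$ shows that
    \begin{equation*}
        R<V_\sigma\le\frac R2+\sum_{t=t_0}^T\xi_t\,\mathbf 1_{\{t<\sigma\}}\qquad\text{on }\{\sigma\le T+1\}.
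    \end{equation*}
    By \eqref{eq:xi} and the Azuma--Hoeffding inequality,
    \begin{equation*}
        \Prob(\sigma\le T+1)\le\exp\Big(-\frac{(R/2)^2}{2CR}\Big)=e^{-cR}.
    \end{equation*}
    Outside this event $\kappa TY_{T+1}\le R$, and therefore $\Delta_{T+1}\le2Y_{T+1}\le2R^2\,T^{-r_*}$. The choice $R=\max(R_0,1/c)\log(e/\delta)$ proves the theorem.
\end{proof}

\appendix

\section{Elementary Facts Used in the Proofs}
\label{s:facts}

\begin{lemma}
    A non-negative $(\gamma,L)$-smooth function $f$ on $\R^d$ satisfies \eqref{eq:taylor}, \eqref{eq:shift} and \eqref{eq:self}.
\end{lemma}
\begin{proof}
    The left hand side of \eqref{eq:taylor} equals $|\int_0^1\ip{\nabla f(x+sh)-\nabla f(x)}{h}\,ds|$, which is at most $L\|h\|^q\int_0^1s^\gamma ds$. To get \eqref{eq:shift}, add the upper bounds that \eqref{eq:taylor} gives for $f(x+h)$ and $f(x-h)$, and use $f(x-h)\ge0$. For \eqref{eq:self}, suppose $G=\|\nabla f(x)\|>0$ and take $h$ of length $(G/L)^{1/\gamma}$ in the direction of $-\nabla f(x)$. Then \eqref{eq:taylor} gives $0\le f(x+h)\le f(x)-(\gamma/q)L^{-1/\gamma}G^{q/\gamma}$.
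\end{proof}

\begin{lemma}
    Under assumption \ref{a:loss}, $F$ is $(\gamma,L)$-smooth with $\nabla F(w)=\E\nabla\ell(Z,w)$, and \eqref{eq:moments} holds. Moreover $w_t$ and $g_t$ are square integrable, so every term in \eqref{eq:Y} and \eqref{eq:D} is integrable.
\end{lemma}
\begin{proof}
    Taking expectations in \eqref{eq:taylor} for $\ell(Z,\cdot)$ shows that $F$ is differentiable with the stated gradient, which inherits the H\"older bound. Since $q\le2\le q/\gamma$, inequality \eqref{eq:self} gives $\|g_t\|^q+\|g_t\|^2\lesssim1+\ell(Z_t,w_t)$. Now \eqref{eq:moments} follows because $w_t$ is $\Fa_t$-measurable and $Z_t$ is independent of $\Fa_t$. By \eqref{eq:shift}, $F$ grows at most quadratically, so \eqref{eq:moments} and \eqref{eq:shb} give square integrability by induction.
\end{proof}

We quote only the following two classical results; see \cite{williams1991}.
\begin{enumerate}
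    \item \emph{Doob's convergence theorem.} A supermartingale $S_t$ with $\sup_t\E\max(-S_t,0)<\infty$ converges almost surely to a finite limit.
    \item \emph{The Azuma--Hoeffding inequality.} Let $\zeta_t$ be finitely many martingale differences with $|\zeta_t|\le b_t$, where the $b_t$ are deterministic. Then $\Prob(\sum\zeta_t\ge x)\le\exp(-x^2/(2\sum b_t^2))$ for all $x>0$.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{bach2011}
F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{ghadimi2015}
E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. In \emph{European Control Conference}, 2015.

\bibitem{hudiani2025}
M. Hudiani. Convergence rate for the last iterate of stochastic gradient descent schemes. arXiv:2507.07281, 2025.

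\bibitem{lei2018}
Y. Lei, L. Shi, and Z.-C. Guo. Convergence of unregularized online learning algorithms. \emph{Journal of Machine Learning Research}, 18(171):1--33, 2018.

\bibitem{liuyuan2022}
J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. In \emph{Conference on Learning Theory}, 2022. arXiv:2202.04295.

\bibitem{liuyuan2024}
J. Liu and Y. Yuan. Almost sure convergence rates analysis and saddle avoidance of stochastic gradient methods. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem{liuzhou2024}
Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. In \emph{International Conference on Learning Representations}, 2024. arXiv:2312.08531.

\bibitem{ou2026}
W. Ou, A. Paudice, and X. Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.

\bibitem{sebbouh2021}
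O. Sebbouh, R. M. Gower, and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. In \emph{Conference on Learning Theory}, 2021. arXiv:2006.07867.

\bibitem{srebro2010}
N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem{taylor2019}
A. Taylor and F. Bach. Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions. In \emph{Conference on Learning Theory}, 2019.

\bibitem{williams1991}
D. Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.

\bibitem{yang2016}
T. Yang, Q. Lin, and Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.

\bibitem{ying2017}
Y. Ying and D.-X. Zhou. Unregularized online learning algorithms with general loss functions. \emph{Applied and Computational Harmonic Analysis}, 42(2):224--244, 2017.

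\end{thebibliography}

\end{document}
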